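# Normalizing Constants under a Log-Sobolev Inequality – quasi-polynomially many queries suffice at bounded condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth density $e^{-V}/Z$ on $\mathbb R^d$ that satisfies a log-Sobolev inequality can be sampled with polynomially many queries to $V$. Guarantees for estimating $Z$ have needed more, such as log-concavity or control of a whole annealing path. Without this, the known cost is exponential in $d$, even at constant condition number $\kappa$. We show that the log-Sobolev inequality of the target alone allows $Z$ to be estimated to relative error $\varepsilon$ with $\exp(e^{O(\kappa)}\log^3 d)+\mathrm{poly}(d,\kappa,1/\varepsilon)$ queries. For fixed $\kappa$, polynomially many queries determine $d^{-1}\log Z$ to any fixed accuracy. The reason is statistical: after Gaussian smoothing, this nonparametric class can be learned from quasi-polynomially many samples. We also prove that this learning task needs $d^{\Omega(\log d)}$ samples. Computation between queries is unrestricted.

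## 1 Introduction

Langevin algorithms draw approximate samples from a density

$$\pi(x)=\frac{e^{-V(x)}}{Z},\qquad Z=\int_{\mathbb R^d}e^{-V(x)}\,dx,$$

without knowing $Z$. Yet $Z$ is often the quantity of interest. It is the evidence of a Bayesian model, and the likelihood of an energy-based model cannot be evaluated without it. We study its query complexity. A query at $x$ returns $V(x)$ and $\nabla V(x)$, and all other computation is free.

A probability measure $\nu$ satisfies the *log-Sobolev inequality* $\mathrm{LSI}(A)$ if

$$\int f^2\log f^2\,d\nu\le 2A\int|\nabla f|^2\,d\nu$$

for all bounded Lipschitz $f$ with $\int f^2d\nu=1$. We work under the usual hypothesis for sampling beyond log-concavity.

**Assumption 1.1.** The numbers $d\ge2$, $L>0$ and $\kappa\ge1$ are known. The potential $V\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2V\|_{\rm op}\le L$ and $|\nabla V(0)|^2\le Ld$, and $\pi$ satisfies $\mathrm{LSI}(\kappa/L)$.

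The condition at the origin only fixes a starting point, and any stationary point will do. Rescaling space multiplies $Z$ by a known factor, so **we take $L=1/2$ throughout**.

Under Assumption 1.1, sampling takes polynomially many queries (Vempala and Wibisono, 2019). The standard reduction from integration to sampling, however, passes through tempered or tilted versions of $\pi$, and the assumption does not say that these mix rapidly. Grids and importance sampling from a Gaussian have exponential cost. To our knowledge, it has been open whether $e^{o(d)}$ queries suffice, even for constant $\kappa$.

We prove that quasi-polynomially many suffice for every constant $\kappa$, and indeed for $\kappa=O(\log\log d)$. The bound stays subexponential until $\kappa$ reaches a small multiple of $\log d$. Our estimator learns the *normalized* density of a noisy sample from $\pi$ and compares it with the unnormalized one. The main work is to show that there are few candidates for this density.

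Section 2 defines the estimator and Section 3 states its guarantees. Section 4 compares them with earlier work, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 The smoothed likelihood estimator

Let $\gamma$ be the standard Gaussian density and put

$$p=\pi*\gamma,\qquad \rho=e^{-V}*\gamma=Z\,p .$$

Let $\mathcal P$ be the set of all densities $p$ that arise in this way under Assumption 1.1. For every $q\in\mathcal P$,

$$\mathbb E_{Y\sim p}\log\frac{\rho(Y)}{q(Y)}=\log Z+\mathrm{KL}(p\|q).\tag{1}$$

We minimize an empirical version of the left side over a finite set.

**Definition 2.1.** A finite set $\mathcal C\subset\mathcal P$ is a *$\Delta$-cover* if every $p\in\mathcal P$ has $\min_{q\in\mathcal C}\mathrm{KL}(p\|q)\le\Delta$. Given a cover and independent samples $Y_1,\dots,Y_n\sim p$, the *smoothed likelihood estimator* of $\log Z$ is

$$\hat F_n=\min_{q\in\mathcal C}\ \frac1n\sum_{i=1}^n\log\frac{\rho(Y_i)}{q(Y_i)} .$$

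We write $\hat p_n$ for a minimizer. It maximizes the likelihood over $\mathcal C$, so it can be found from the samples alone.

**Remark 2.2 (sampling from $p$).** Under $\mathrm{LSI}(C)$, the unadjusted Langevin algorithm with step $s\le1/(4CL^2)$ has iterates whose laws satisfy

$$\mathrm{KL}(\mu_k\|\pi)\le e^{-sk/C}\,\mathrm{KL}(\mu_0\|\pi)+8sdL^2C$$

(Vempala and Wibisono, 2019, Theorem 1). The log-Sobolev inequality gives $\mathrm{KL}(\gamma\|\pi)=O(\kappa d)$. Starting from $\gamma$ and adding Gaussian noise to the output, we obtain a draw within total variation $\delta$ of $p$ using $\mathrm{poly}(d,\kappa,1/\delta)$ queries.

**Remark 2.3 (evaluating $\rho$).** Up to a known factor, $\rho(y)=\int e^{-W}$ with $W(x)=V(x)+|x-y|^2/2$. This function is $\frac12$-strongly convex and $\frac32$-smooth. Given its minimizer, the algorithm of Ge, Lee and Lu (2020) finds such an integral to relative error $\delta$ with probability $3/4$, using $\tilde O(d^{4/3}/\delta^2)$ queries. Taking medians amplifies the confidence.

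The exact minimizer is not needed. In $O(\log((d+|y|)/\delta))$ steps, gradient descent finds $x'$ with $|\nabla W(x')|\le\delta/(10\sqrt d)$. Subtracting $\langle\nabla W(x'),\cdot-x'\rangle$ from $W$ makes $x'$ the minimizer and changes the logarithm of the integral by at most $\delta$.

**Remark 2.4.** A cover depends only on $d$, $\kappa$ and $\Delta$. Evaluating or sampling its members therefore costs no queries. We make no claim about the time needed to construct or search it.

## 3 Guarantees for the estimator

Below, $c$ denotes a positive absolute constant that may change from line to line. We set $a=2\kappa+1$, $U_p=-\log p$ and $m_2(\mu)=(\int|x|^2d\mu)^{1/2}$. If $\mu$ has density $g^2$ with $0\le g\in H^1_{\rm loc}$, its relative Fisher information is

$$I(\mu\|p)=\int|2\nabla g+g\nabla U_p|^2\,dx .$$

Otherwise $I(\mu\|p)=\infty$. For $0<\Delta\le d$, our bounds have the form

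$$N(\Delta)=(d\ell)^{\,e^{c\kappa}\ell^2},\qquad \ell=2+\log(d/\Delta).\tag{2}$$

### 3.1 The size of the smoothed class

The potential $V$ can be changed independently in exponentially many places. Nevertheless, a fixed log-Sobolev measure can tell apart only a limited number of smoothed gradients.

**Theorem 3.1.** *Let $A\ge1$, $R\ge d$ and let $j\ge1$ be an integer. Suppose that $\nu$ satisfies $\mathrm{LSI}(A)$ and $m_2(\nu)\le R$. Then $\mathcal P$ can be split into at most $\exp\big((AjR)^{cAj^2}\big)$ classes such that any $p,q$ in the same class satisfy*

$$\|\nabla U_p-\nabla U_q\|_{L^2(\nu)}\le2^{-j}\sqrt d .$$

To cover $\mathcal P$ we would like to take $\nu=p$, but then the partition would depend on the density it is meant to describe. Instead we start from a Gaussian and follow the Langevin dynamics, keeping one large class at each step. The available bound on the log-Sobolev constant of the evolving law grows exponentially with time. By the mixing time it is a power of $d$, and Theorem 3.1 gives nothing. The next result lets us reset that constant.

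For a finite nonempty $\mathcal S\subset\mathcal P$, put

$$\bar I_{\mathcal S}(\mu)=\frac1{|\mathcal S|}\sum_{p\in\mathcal S}I(\mu\|p),\qquad \mathcal E(\mathcal S)=\inf_\mu\bar I_{\mathcal S}(\mu).$$

**Theorem 3.2.** *If $\mathcal E(\mathcal S)<K$, then some probability measure $\nu$ satisfies both $\mathrm{LSI}(2a)$ and $\bar I_{\mathcal S}(\nu)<2K$.*

Running the dynamics for time $O(\kappa)$ more than recovers the lost factor of two. Alternating the two operations halves $\mathcal E$ in each round, while every log-Sobolev constant stays below $e^{O(\kappa)}$.

**Theorem 3.3 (metric entropy).** *For every $0<\Delta\le d$, the class $\mathcal P$ has a $\Delta$-cover with $\log|\mathcal C|\le N(\Delta)$.*

These three theorems are proved in Appendix A.

### 3.2 Sample and query complexity

**Theorem 3.4 (samples).** *Let $0<\Delta\le d$ and let $\mathcal C$ be a smallest $\Delta/3$-cover. If $n\ge N(\Delta)$, with $c$ large enough, then for every $V$ satisfying Assumption 1.1, with probability at least $0.99$,*

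$$\mathrm{KL}(p\|\hat p_n)\le\Delta\qquad\text{and}\qquad|\hat F_n-\log Z|\le\Delta .$$

**Theorem 3.5 (queries).** *Under Assumption 1.1, each of the following can be achieved with probability at least $0.9$.*

*(i) For $0<\Delta\le d$, an estimate of $\log Z$ with additive error $\Delta$, using $N(\Delta)$ queries.*

*(ii) For $0<\varepsilon<1$, an estimate of $Z$ with relative error $\varepsilon$, using*

$$\exp\big(e^{c\kappa}\log^3d\big)+\mathrm{poly}(d,\kappa,1/\varepsilon)$$

*queries.*

For $\Delta=\delta d$ with $\delta$ and $\kappa$ fixed, the bound in (i) is polynomial in $d$. Appendix A contains both proofs.

### 3.3 A lower bound for learning

The sample size in Theorem 3.4 cannot be made polynomial at constant $\Delta$.

**Theorem 3.6.** *Let $\kappa\ge4$ and let $d$ be large. Suppose that, for every $p\in\mathcal P$, an estimator based on $n$ independent samples is within total variation $1/4$ of $p$ with probability at least $1/2$. Then $n\ge d^{c\log d}$. This holds even if $V$ is known to be strongly convex.*

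The proof is in Appendix B. For fixed $\kappa\ge4$ and small constant accuracy, the sample complexity of $\mathcal P$ thus lies between $d^{\Omega(\log d)}$ and $d^{O(\log^2d)}$.

## 4 Related work

Log-concave functions can be integrated in polynomial time (Lovász and Vempala, 2006), and Ge, Lee and Lu (2020) give upper and lower query bounds in the smooth, strongly log-concave case. These algorithms rely on log-concavity being preserved during annealing. Andrieu, Ridgway and Whiteley (2016) analyze annealing through Poincaré inequalities along the path.

The closest work is that of Guo, Tao and Chen (2026), who raise the relation between sampling and integration beyond log-concavity as a direction for research. The leading term of their query bound is $\tilde O(dL^2\mathcal A^2/\varepsilon^4)$, where $\mathcal A$ is the Wasserstein action of the annealing path. Their algorithm is computationally efficient when this action is small. Theorem 3.5 involves no path and depends only on the condition number of the target.

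For sampling, Guo et al. (2026) and Zhou and Suzuki (2026) give recent upper and lower query bounds beyond log-concavity. Without isoperimetry, sampling itself has exponential cost (He and Zhang, 2025). Block and Shetty (2026) compare sampling with partition function estimation when a proposal that covers the target is supplied. In our setting, finding such a proposal is the main difficulty.

Schuster and Klebanov (2018) estimate $p$, viewed as the law of random-walk proposals, by a kernel average over a Markov chain, and use it to estimate $Z$. We replace that average by selection from a cover. A mixture of $n$ kernels has entropy at most $\log n$ above that of one kernel, so in our scaling it needs exponentially many points to match even the entropy of a smoothed Gaussian target. The final stage of Theorem 3.5(ii) is bridge sampling (Bennett, 1976; Meng and Wong, 1996).

For general sub-Gaussian measures, Goldfeld et al. (2020) obtain rates $e^{O(d)}/\sqrt n$ after smoothing. They also show that estimating the smoothed entropy can require exponentially many samples. Gatmiry, Kelner and Lee (2024) learn Gaussian convolutions in quasi-polynomial time when the mixing measure lies in a few balls of bounded radius. Like us, they exploit higher derivatives of the smoothed score. Our mixing measures can spread over exponentially many such balls.

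Several ingredients of the proof are known. The variational problem behind Theorem 3.2 is of the type studied by Rothaus (1981). Bounding the dimension of a hypercontractive subspace follows Barak et al. (2012). Iterating the Poincaré inequality is standard in higher-order concentration (Bobkov, Götze and Sambale, 2019). We also use time-averaged Fisher information as in Balasubramanian et al. (2022), and the Wasserstein continuity argument of Polyanskiy and Wu (2016).

## 5 Conclusion and outlook

At bounded condition number, the hypothesis that makes sampling easy also removes the exponential query cost of integration. It forces the smoothed target into a class of quasi-polynomial metric entropy.

Three questions remain. First, our bound is doubly exponential in $\kappa$, and we do not know whether $\exp(\mathrm{poly}(\kappa,\log d))$ is attainable. Second, Theorem 3.6 concerns density estimation and does not exclude a polynomial query bound for $Z$ at fixed $\kappa$. Third, we have no algorithm whose running time matches the number of queries.

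## References

- Andrieu, C., Ridgway, J. and Whiteley, N. (2016). Sampling normalizing constants in high dimensions using inhomogeneous diffusions. arXiv:1612.07583.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A. and Zhang, M. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*.
- Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.
- Bennett, C. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.
- Bobkov, S., Götze, F. and Sambale, H. (2019). Higher order concentration of measure. *Commun. Contemp. Math.* 21.
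- Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
- Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* 66.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Guo, W., Tao, M. and Chen, Y. (2026). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. *ICLR*. arXiv:2502.04575.
- Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. *COLT*.
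- Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- Rothaus, O. (1981). Logarithmic Sobolev inequalities and the spectrum of Schrödinger operators. *J. Funct. Anal.* 42.
- Schuster, I. and Klebanov, I. (2018). Markov chain importance sampling – a highly efficient estimator for MCMC. arXiv:1805.07179.
- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
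- Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## A Proofs

For a tensor, $|\cdot|$ is the Euclidean norm of its entries. We use four standard facts, all found in Bakry, Gentil and Ledoux (2014).

**(F1)** A density $e^{-W}$ with $\nabla^2W\succeq A^{-1}\mathrm{Id}$ satisfies $\mathrm{LSI}(A)$. If the law of $X$ satisfies $\mathrm{LSI}(A)$, $\Phi$ is $b$-Lipschitz and $G\sim\mathcal N(0,s\,\mathrm{Id})$ is independent of $X$, then the law of $\Phi(X)+G$ satisfies $\mathrm{LSI}(b^2A+s)$.

**(F2)** Let $\nu$ be a smooth positive density with $\mathrm{LSI}(A)$. Then $\operatorname{Var}_\nu f\le A\int|\nabla f|^2d\nu$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $A$. Moreover (Otto and Villani, 2000),

$$W_2(\mu,\nu)^2\le2A\,\mathrm{KL}(\mu\|\nu)\le A^2I(\mu\|\nu).$$

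**(F3)** For such $\nu$, the semigroup $P_t=e^{t\mathcal L}$ of the form $\int|\nabla f|^2d\nu$ satisfies $\|P_tf\|_r\le\|f\|_2$ with $r=1+e^{2t/A}$ (Gross, 1975).

**(F4)** Let $U_q$ be smooth with bounded Hessian. The laws $\mu_t$ of $dX_t=-\nabla U_q(X_t)dt+\sqrt2\,dB_t$ satisfy $\int_0^TI(\mu_t\|q)\,dt\le\mathrm{KL}(\mu_0\|q)$.

### A.1 Regularity of the smoothed densities

**Lemma A.1.** *Every $p\in\mathcal P$ satisfies $\mathrm{LSI}(a)$ and has the following properties.*

*(i) $\|\nabla^2U_p\|_{\rm op}\le1$ and $|\nabla U_p(y)|\le3\sqrt d+|y|$.*

*(ii) $|\nabla^{j+1}U_p(y)|\le\sqrt d\,(2j)^j$ for all $y$ and all $j\ge1$.*

*(iii) $I(\gamma\|p)\le25d$, and $m_2(\mu)\le6a\sqrt d+a\sqrt{I(\mu\|p)}$ for every $\mu$.*

*Proof.* Since $\pi$ satisfies $\mathrm{LSI}(2\kappa)$, the first claim follows from (F1).

(i) Let $\pi_y(x)\propto e^{-V(x)-|x-y|^2/2}$. This density is $\frac12$-strongly log-concave, so it has Poincaré constant at most $2$. Differentiating under the integral gives

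$$\nabla U_p(y)=y-\mathbb E_{\pi_y}X,\qquad\nabla^2U_p(y)=\mathrm{Id}-\operatorname{Cov}_{\pi_y}X .$$

The Hessian bound follows. Integration by parts gives

$$d=\mathbb E_{\pi_0}\langle X,\nabla V(X)+X\rangle\ge\tfrac14\mathbb E_{\pi_0}|X|^2-|\nabla V(0)|^2 .$$

Hence $|\nabla U_p(0)|^2\le\mathbb E_{\pi_0}|X|^2\le6d$, which yields the gradient bound.

(ii) The case $j=1$ follows from (i). Fix $j\ge2$ and $y$, and take expectations under $\pi_y$. Put $e_\theta(x)=e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,X\rangle}$. For a symmetric $j$-tensor $T$, define

$$Q(x)=\big\langle T,\nabla_\theta^je_\theta(x)\big|_{\theta=0}\big\rangle ,$$

a polynomial of degree at most $j$. Since $\mathbb E\nabla_x^le_\theta(X)=\theta^{\otimes l}$, we have $\mathbb E\nabla^lQ=0$ for $l<j$, and $\nabla^jQ=j!\,T$. Applying the Poincaré inequality entrywise $j$ times gives $\mathbb EQ^2\le2^j(j!)^2|T|^2$.

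Now $\partial_iU_p(y+\theta)=y_i+\theta_i-\mathbb E[X_ie_\theta(X)]$. Therefore

$$|\langle T,\nabla^j\partial_iU_p(y)\rangle|=|\operatorname{Cov}(X_i,Q)|\le2^{(j+1)/2}j!\,|T|\le(2j)^j|T| .$$

Take $T=\nabla^j\partial_iU_p(y)$ and sum the squared bounds over $i$.

(iii) By (i), $\|\nabla U_p(y)-y\|_{L^2(\gamma)}\le5\sqrt d$. For the moment bound, apply (F2) to $m_2(\mu)\le\sqrt d+W_2(\gamma,p)+W_2(p,\mu)$. ∎

### A.2 Gradients seen by one log-Sobolev measure

We first bound the number of slowly varying functions. In this subsection, $\|\cdot\|_r$ refers to the smoothed measure $\nu'$.

**Proposition A.2.** *Let $A,\lambda\ge1$, $R\ge d$, $0<\sigma\le1$ and $b=A\lambda$. Suppose that $m_2(\nu)\le R$ and that $\nu'=\nu*\mathcal N(0,\sigma^2\mathrm{Id})$ satisfies $\mathrm{LSI}(A)$. Then there is an orthogonal projection $\Pi$ in $L^2(\nu')$, of rank at most $\big(cd(b+\log(R/\sigma))\big)^b$, such that every Lipschitz $f$ satisfies*

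$$\|f\|_2^2\le\|\Pi f\|_2^2+\lambda^{-1}\|\nabla f\|_2^2.\tag{3}$$

*Proof.* Let $\Pi$ be the spectral projection of $-\mathcal L$ for $[0,\lambda]$, and let $E$ be its range. The spectral theorem gives (3). Each $\phi\in E$ has $\|\nabla\phi\|_2^2\le\lambda\|\phi\|_2^2$ and can be written as $P_t\psi$ with $\|\psi\|_2\le e^{\lambda t}\|\phi\|_2$. By (F3),

$$\|\phi\|_r\le(r-1)^{b/2}\|\phi\|_2\qquad(r\ge2).\tag{4}$$

*Discretization.* Put $S=16\cdot3^bR$. Divide $[-S,S]^d$ into $M=\lceil4S^2d/\sigma^2\rceil^d$ equal cubes, of side $s\le\sigma^2/(2Sd)$. Let $\bar\phi$ be the $\nu'$-average of $\phi$ on each cube, and zero outside $[-S,S]^d$.

Since $m_2(\nu')\le2R$, the outside region has mass at most $4R^2/S^2$. By Cauchy–Schwarz and (4) with $r=4$, it contributes at most $\|\phi\|_2^2/8$ to $\|\phi-\bar\phi\|_2^2$.

For $X\sim\nu$, the weight $w=e^{-|X-y|^2/2\sigma^2}$ is a decreasing function of $|X-y|$. Consequently

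$$\sigma^2|\nabla\log\nu'(y)|\le\frac{\mathbb E[|X-y|\,w]}{\mathbb Ew}\le\mathbb E|X-y|\le R+|y| .$$

Thus $\log\nu'$ varies by at most $1$ on each small cube. The uniform measure on such a cube has Poincaré constant at most $s^2/9$, so the restriction of $\nu'$ has constant at most $s^2$. The cubes therefore contribute at most $s^2\lambda\|\phi\|_2^2\le\|\phi\|_2^2/8$.

Altogether, $\|\phi-\bar\phi\|_2\le\frac12\|\phi\|_2$. The map $\phi\mapsto\bar\phi$ is therefore injective on $E$. By Jensen's inequality and (4), its image satisfies $\|\bar\phi\|_r\le2r^{b/2}\|\bar\phi\|_2$.

*Dimension.* Let $f_1,\dots,f_D$ be an orthonormal basis of the image, and let $k_z$ be the value of $\sum_lf_l^2$ on cube $z$. Some unit vector of the image takes the value $\sqrt{k_z}$ on $z$. Hence $\nu'(z)k_z^{r/2}\le(2r^{b/2})^r$, and

$$D=\sum_z\nu'(z)k_z\le\Big(\sum_z\nu'(z)k_z^{r/2}\Big)^{2/r}\le4M^{2/r}r^b .$$

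Choose $r=2\log M$ and note that $\log M\le cd(b+\log(R/\sigma))$. ∎

**Proof of Theorem 3.1.** Take $\sigma=2^{-j}/4$ and $\lambda=(32j)^2$. By (F1), $\nu'$ satisfies $\mathrm{LSI}(2A)$. Proposition A.2 gives a projection $\Pi$ of rank $D\le(AjR)^{cAj^2}$. Apply it entrywise and define

$$w(p)=\big(\lambda^{-l/2}\,\Pi\nabla^{l+1}U_p\big)_{0\le l<j}.$$

This vector lies in a Euclidean space of dimension $m\le2Dd^j$. By Lemma A.1,

$$|w(p)|^2\le(3\sqrt d+2R)^2+d\sum_{l\ge1}256^{-l}\le36R^2 .$$

The ball of radius $6R$ can be split into $(1+96R2^j)^m$ or fewer sets of diameter at most $2^{-j}/4$. This induces a partition of $\mathcal P$ of the claimed size.

Let $p,q$ lie in one class and put $F=\nabla U_p-\nabla U_q$. Applying (3) to the entries of $F,\nabla F,\dots,\nabla^{j-1}F$ in turn gives

$$\|F\|_2^2\le|w(p)-w(q)|^2+\lambda^{-j}\|\nabla^jF\|_2^2\le\frac{4^{-j}}{16}+4d\cdot256^{-j}\le\frac{4^{-j}d}{4}.$$

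Since $F$ is $2$-Lipschitz, $\|F\|_{L^2(\nu)}\le\|F\|_2+2\sigma\sqrt d\le2^{-j}\sqrt d$. ∎

### A.3 Resetting the log-Sobolev constant

**Proof of Theorem 3.2.** Write $\bar I=\bar I_{\mathcal S}$ and choose $\mu_0$ with $\bar I(\mu_0)<K$. We may assume that it has compact support. Indeed, for a cutoff function $\chi$,

$$2\nabla(\chi g)+\chi g\nabla U_p=\chi\,(2\nabla g+g\nabla U_p)+2g\nabla\chi ,$$

so the Fisher informations converge when $\chi\uparrow1$ and $\|\nabla\chi\|_\infty\to0$. Let $B$ be an open ball containing the support. Among the measures $\mu=g^2dx$ with $0\le g\in H_0^1(B)$ and $\int g^2=1$, minimize

$$\mathcal F(\mu)=a\,\bar I(\mu)-\frac1{|\mathcal S|}\sum_{p\in\mathcal S}\mathrm{KL}(\mu\|p).$$

By (F2), $\frac a2\bar I\le\mathcal F\le a\bar I$.

*Existence.* Every $U_p$ and $\nabla U_p$ is bounded on $B$, so a minimizing sequence is bounded in $H^1_0(B)$. By Rellich–Kondrachov, a subsequence converges weakly in $H_0^1(B)$ and strongly in $L^r(B)$ for some $r>2$. Along it the relative entropies converge, by uniform integrability of $g^2\log g^2$, and $\bar I$ is weakly lower semicontinuous. A minimizer $\nu$ therefore exists. It satisfies

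$$\tfrac a2\bar I(\nu)\le\mathcal F(\nu)\le\mathcal F(\mu_0)<aK .$$

*The log-Sobolev inequality.* Let $f_1$ be Lipschitz and positive on $\bar B$, with $\int f_1d\nu=1$. For small $s>0$, put $s_1=s$, $s_2=1-s$ and $f_2=(1-sf_1)/(1-s)$. Both measures $f_i\nu$ are admissible. Since $\sum s_if_i=1$ and $\sum s_i\nabla f_i=0$, expanding the logarithm and the square gives

$$\sum_is_i\mathrm{KL}(f_i\nu\|p)=\mathrm{KL}(\nu\|p)+\sum_is_i\int f_i\log f_i\,d\nu,$$

$$\sum_is_iI(f_i\nu\|p)=I(\nu\|p)+\sum_is_i\int\frac{|\nabla f_i|^2}{f_i}\,d\nu .$$

Minimality implies $\sum s_i\mathcal F(f_i\nu)\ge\mathcal F(\nu)$. We have $\int f_2\log f_2\,d\nu\ge0$ and $\int|\nabla f_2|^2/f_2\,d\nu=O(s^2)$, so

$$s\int f_1\log f_1\,d\nu\le sa\int\frac{|\nabla f_1|^2}{f_1}\,d\nu+O(s^2).$$

Divide by $s$ and let $s\to0$. Taking $f_1\propto f^2+\delta$ and letting $\delta\to0$ gives $\mathrm{LSI}(2a)$. ∎

### A.4 Covering the class

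**Proposition A.3.** *Let $0<K\le32d$ and $\ell_K=2+\log(32d/K)$. If $\mathcal E(\mathcal S)<K$, then some nonempty $\mathcal S'\subset\mathcal S$ satisfies*

$$\mathcal E(\mathcal S')<K/2,\qquad\log\frac{|\mathcal S|}{|\mathcal S'|}\le(d\ell_K)^{e^{c\kappa}\ell_K^2}.$$

*Proof.* Take $\nu$ from Theorem 3.2. By Markov's inequality, the set $\mathcal S_0=\{p\in\mathcal S:I(\nu\|p)\le4K\}$ contains at least half of $\mathcal S$. By (F2) and Lemma A.1(iii),

$$\mathrm{KL}(\nu\|p)\le2aK\quad(p\in\mathcal S_0),\qquad m_2(\nu)\le18a\sqrt d.\tag{5}$$

For an integer $j\ge1$ to be chosen, put $T=16a$, $n=\lceil4^jT\rceil$, $\tau=T/n$ and $\eta=2^{-j}\sqrt d$. Then $\sqrt{\tau d}\le\eta$. We write $\|\cdot\|$ for the $L^2$ norm of a random vector.

*A common trajectory.* Let $\hat X_0\sim\nu$ and let $(B_t)$ be an independent Brownian motion. For $k=0,\dots,n-1$, apply Theorem 3.1 to the law of $\hat X_k$. Let $\mathcal S_{k+1}$ be the largest intersection of $\mathcal S_k$ with one of the classes. Choose any $p_k\in\mathcal S_{k+1}$ and set

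$$\hat X_{k+1}=\hat X_k-\tau\nabla U_{p_k}(\hat X_k)+\sqrt2\,(B_{(k+1)\tau}-B_{k\tau}).$$

All these choices are deterministic.

By (F1), the log-Sobolev constants obey $A_{k+1}\le(1+\tau)^2A_k+2\tau$. Hence $A_k\le e^{2T}(2a+2T)$. By (5) and Lemma A.1(i),

$$\|\hat X_k\|\le18a\sqrt d+\sqrt{2Td}+3T\sqrt d+\tau\sum_{i<k}\|\hat X_i\| ,$$

and Gronwall's inequality gives $\|\hat X_k\|\le e^{ca}\sqrt d$. Thus Theorem 3.1 applies at every step with $A=e^{ca}$ and $R=e^{ca}d$. The set $\mathcal S'=\mathcal S_n$ satisfies

$$\log\frac{|\mathcal S|}{|\mathcal S'|}\le\log2+n\,(AjR)^{cAj^2}.\tag{6}$$

*Comparison with a diffusion.* Fix $q\in\mathcal S'$ and solve $dX_t=-\nabla U_q(X_t)dt+\sqrt2\,dB_t$ with $X_0=\hat X_0$. Let $\mu_t$ be the law of $X_t$. The same Gronwall argument gives $\|X_t\|\le e^{ca}\sqrt d$ for $t\le T$. Therefore $\|X_t-X_{k\tau}\|\le e^{ca}\eta$ for $t\in[k\tau,(k+1)\tau]$.

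Both $q$ and $p_k$ lie in $\mathcal S_{k+1}$, so $\|(\nabla U_q-\nabla U_{p_k})(\hat X_k)\|\le\eta$. Since $\nabla U_q$ is $1$-Lipschitz, the errors $\xi_k=\|X_{k\tau}-\hat X_k\|$ obey

$$\xi_0=0,\qquad\xi_{k+1}\le(1+\tau)\xi_k+\tau(e^{ca}+1)\eta .$$

It follows that $\xi_k\le e^{ca}\eta$. For every $p\in\mathcal S'$, every $k<n$ and every $t\in[k\tau,(k+1)\tau]$, we conclude that

$$\|\nabla U_p-\nabla U_q\|_{L^2(\mu_t)}\le\eta+2\|X_t-\hat X_k\|\le e^{c_0a}\eta ,$$

where $c_0$ is an absolute constant.

*Progress.* Let $j$ be the least positive integer with $e^{2c_0a}\eta^2<K/8$. By (F4) and (5), some $t\in(0,T)$ has $I(\mu_t\|q)\le K/8$. For this $t$ and all $p\in\mathcal S'$,

$$I(\mu_t\|p)\le2I(\mu_t\|q)+2\|\nabla U_p-\nabla U_q\|_{L^2(\mu_t)}^2<K/2 .$$

Hence $\mathcal E(\mathcal S')<K/2$. Since $j\le c(a+\ell_K)$, the size bound follows from (6). ∎

**Proof of Theorem 3.3.** Put $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. Then $J(p,q)=\mathbb E_pG-\mathbb E_qG$, where $G=U_q-U_p$. Lemma A.1 gives $|\nabla G(y)|\le6\sqrt d+2|y|$ and $m_2(p),m_2(q)\le6a\sqrt d$. For an optimal coupling $(Y,Y')$ of $p$ and $q$,

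$$J(p,q)\le\mathbb E\big[(6\sqrt d+|Y|+|Y'|)\,|Y-Y'|\big]\le14a\sqrt d\,W_2(p,q).\tag{7}$$

Let $\mathcal S\subset\mathcal P$ be a finite nonempty set whose distinct members have $J(p,q)>\Delta$. By Lemma A.1(iii), $\mathcal E(\mathcal S)<32d$. Apply Proposition A.3 repeatedly, halving $K$ until $K\le\Delta^2/(1600a^4d)$. This takes $O(\ell+\log a)$ rounds, and $\ell_K=O(\ell+\log a)$ in each of them. We obtain $\mathcal S^*\subset\mathcal S$ and a measure $\mu$ with

$$\log(|\mathcal S|/|\mathcal S^*|)\le N(\Delta),\qquad\bar I_{\mathcal S^*}(\mu)<K .$$

At least half of the members of $\mathcal S^*$ have $I(\mu\|p)\le2K$. By (F2), any two of these are within distance $2a\sqrt{2K}$ in $W_2$. By (7), they have $J\le40a^2\sqrt{dK}\le\Delta$. There can thus be only one such member, and $|\mathcal S^*|\le2$.

After increasing $c$, we have $\log|\mathcal S|\le N(\Delta)$ for every such separated set. A separated set of maximal size is a $\Delta$-cover. ∎

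### A.5 From the cover to the estimates

**Proof of Theorem 3.4.** For $q\in\mathcal C$, the function $G_q=\log(\rho/q)$ satisfies $|G_q(y)-G_q(0)|\le6\sqrt d\,|y|+|y|^2$. By (F2) and Lemma A.1(iii), the centered variable $G_q(Y)-\mathbb E_pG_q$ has subexponential norm at most $ca^2d$.

Suppose that $n\ge ca^4d^2\Delta^{-2}\log(200|\mathcal C|)$. By Bernstein's inequality and a union bound, with probability $0.99$ all the averages in Definition 2.1 are within $\Delta/3$ of their means (1). On this event, $|\hat F_n-\log Z|\le2\Delta/3$ and $\mathrm{KL}(p\|\hat p_n)\le\Delta$. By Theorem 3.3, the required $n$ has the form (2). ∎

**Proof of Theorem 3.5.** Whenever $n$ samples from $p$ are needed, use Remark 2.2 with $\delta=1/(100n)$. The draws can then be coupled to exact ones with failure probability at most $0.01$. Amplify the evaluations of $\rho$ so that their total failure probability is at most $0.01$.

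Every evaluation point is drawn from a member of $\mathcal P$. By Lemma A.1(iii) and Markov's inequality, with probability $0.99$ all these points have norm polynomial in $d$, $\kappa$ and their number. We abort otherwise, which bounds the cost in Remark 2.3.

(i) Apply Theorem 3.4 with $\Delta/2$, and evaluate each $\log\rho(Y_i)$ to within $\Delta/2$. The cost is polynomial in $n$, $d$, $\kappa$ and $1/\Delta$, and so has the form (2).

(ii) Compute $\hat p=\hat p_n$ with $\Delta=10^{-5}$. This costs $\exp(e^{c\kappa}\log^3d)$ queries, and Pinsker's inequality gives $\int|p-\hat p|\le0.005$. Draw $Y_0\sim\hat p$. By Markov's inequality, $|p(Y_0)/\hat p(Y_0)-1|\le1/3$ except with probability $0.015$. Evaluating $\rho(Y_0)/\hat p(Y_0)$ to relative error $0.1$ then gives $Z_0\in[Z/2,2Z]$. Put

$$u=\frac{\rho}{\rho+Z_0\hat p},\qquad\alpha=\mathbb E_{\hat p}\,u,\qquad\beta=\mathbb E_p(1-u).$$

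Substituting $\rho=Zp$ shows that $Z=Z_0\alpha/\beta$ and that

$$\min(\alpha,\beta)\ge\tfrac13\int\min(p,\hat p)\ge0.3 .$$

We have $0<u<1$, and an error $\delta$ in $\log\rho$ changes $u$ by at most $\delta$. Take $O(\varepsilon^{-2})$ fresh samples from each of $p$ and $\hat p$, and evaluate $\log\rho$ at them to within $\varepsilon/100$. With probability $0.99$, this determines $\alpha$ and $\beta$ to within $\varepsilon/20$, and hence $Z$ to relative error $\varepsilon$. This stage costs $\mathrm{poly}(d,\kappa,1/\varepsilon)$ queries. The failure probabilities sum to less than $0.1$. ∎

## B The lower bound

**Proof of Theorem 3.6.** Put $m=\lfloor\sqrt d\rfloor$, and let $j$ be the largest odd integer with $j\le\frac16\log m$. Norms refer to the standard Gaussian measure $\gamma_m$ on $\mathbb R^m$. Let $H$ be the span of the multilinear monomials of degree $j$, let $D=\binom mj$ be its dimension, and let $\Pi_H$ be the projection onto it.

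*A large family of bounded functions.* For a unit vector $h\in H$, (F3) gives $\|h\|_4\le3^{j/2}$. Hölder's inequality then gives $\|h\|_1\ge3^{-j}$. Put $t=3^{-j}/2$. Let $\mathcal G$ be a maximal family of odd measurable functions $f:\mathbb R^m\to[-1,1]$ whose projections onto $H$ are pairwise more than $t$ apart.

The function $\operatorname{sign}h$ is odd, and its inner product with $h$ is at least $2t$. By maximality, every unit $h\in H$ therefore has $\langle\Pi_Hf,h\rangle\ge t$ for some $f\in\mathcal G$. For a fixed $f$, this condition defines a spherical cap of normalized measure at most $e^{-Dt^2/2}$. Hence

$$\log|\mathcal G|\ge\frac{Dt^2}2\ge\frac18\Big(\frac m{9j}\Big)^j\ge d^{c\log d}.\tag{8}$$

*The potentials.* Let $T_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}\,G)$ with $G\sim\gamma_m$, and set $r=2/\sqrt5$. Gaussian integration by parts gives $|\nabla T_rf|\le2$ and $\|\nabla^2T_rf\|_{\rm op}\le6$. Split the first $m^2$ coordinates into blocks $x^{(1)},\dots,x^{(m)}$ of length $m$, and define

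$$V_f(x)=\frac{|x|^2}8-\sum_{i=1}^m\log\Big(1+\tfrac1{20}T_rf\big(x^{(i)}/2\big)\Big).$$

Then $\frac18\mathrm{Id}\preceq\nabla^2V_f\preceq\frac38\mathrm{Id}$ and $|\nabla V_f(0)|^2\le d/2$. By (F1), Assumption 1.1 holds with $\kappa=4$.

*Separation.* Under the smoothed density $p_f$, the blocks are independent. After division by $\sqrt5$, each block has density $(1+u_f)\gamma_m$, where $u_f=T_{4/5}f/20$. The self-adjoint operator $T_{4/5}$ multiplies $H$ by $(4/5)^j$. For distinct $f,f'\in\mathcal G$, this gives

$$\|u_f-u_{f'}\|_2\ge\tfrac1{20}(4/5)^j\,t\ge\tfrac1{40}m^{-1/4}.$$

Since $|u_f|\le1/20$, the Hellinger affinity of the two block laws is at most $1-\|u_f-u_{f'}\|_2^2/9$. The affinity of $p_f$ and $p_{f'}$ is therefore at most $e^{-c\sqrt m}$. For large $d$, their total variation distance exceeds $1/2$.

An estimator as in the theorem thus identifies a uniformly chosen $f\in\mathcal G$ with probability at least $1/2$. For the Gaussian $p_0$ given by $f=0$, we have $\mathrm{KL}(p_f\|p_0)\le m\|u_f\|_2^2\le m$. Fano's inequality yields

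$$nm+\log2\ge\tfrac12\log|\mathcal G| ,$$

and (8) completes the proof. ∎
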